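\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pQ}{p^{\mathbb{Q}}}
\newcommand{\qQ}{q^{\mathbb{Q}}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{Mean-Field Price Formation on Binomial Trees\\
via the Arithmetic--Geometric Mean Inequality}
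\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of Fujii's theorem that a stock on a binomial tree, traded by
agents with exponential or exponential-type recursive utilities, admits a unique mean-field
equilibrium. We keep the original model, with bounded data and a finite-state common factor
that moves conditionally independently of the stock. The weighted arithmetic--geometric mean
inequality, with weights chosen to cancel the control, solves both the investment problem and
the spending problem. It gives the value function directly, so no first-order condition is
solved and no optimizer is substituted back. One argument covers both utilities, multiple
populations and subjective beliefs. It yields the explicit transition probabilities, the
optimal strategies and the mean-square rate of market clearing.
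\end{abstract}

\noindent{\bf Keywords:} mean-field game, market clearing, binomial tree, recursive utility,
AM--GM inequality

\section{Introduction}

Mean-field game theory, which goes back to Lasry \& Lions~\cite{LL} and Huang et
al.~\cite{HMC}, replaces a large population of interacting agents by an optimization problem
and a consistency condition. In price formation, that condition is market clearing. In
continuous time it leads to forward-backward stochastic differential equations of conditional
McKean--Vlasov type, as in Fujii \& Takahashi~\cite{FT}. For exponential utilities it leads to
mean-field backward equations; see Sekine~\cite{Sekine1,Sekine2}.

In discrete time, Cheridito et al.~\cite{CHKP} prove existence and uniqueness results for
equilibria among finitely many agents with translation invariant preferences. Fukasawa et
al.~\cite{FSS} compute equilibrium conditions in a complete lattice market without
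consumption, allowing exponential utilities with heterogeneous beliefs. Fujii~\cite{Fujii}
treats an infinite population on the tree of Cox, Ross \& Rubinstein~\cite{CRR}, with
unhedgeable common and idiosyncratic shocks. The main result of \cite{Fujii} is that exactly
one family of transition probabilities clears the market. This family is explicit, and the
mean-square excess demand per capita among $\cN$ agents is $O(1/\cN)$. The result is stated in
four versions: for exponential utility, recursive utility, multiple populations and subjective
beliefs \cite[Theorems 2.2, 3.2, 4.1 and 5.2]{Fujii}.

The proof in \cite{Fujii}, the only one known to us, is elementary, but each step passes
through the optimal controls. It solves first-order conditions, substitutes the solutions to
find the value function, and propagates two-sided bounds along this chain. This is done
separately for the two utilities. Each time, a further induction checks that the bounds
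survive when the clearing probabilities are inserted. The other two versions are obtained by
adapting these arguments.

Here we compute the value without the controls. The tool is the weighted
arithmetic--geometric mean inequality
\begin{equation}\label{amgm}
\lambda e^{A}+(1-\lambda)e^{B}\ \ge\ e^{\lambda A+(1-\lambda)B},
\qquad A,B\in\mathbb{R},\quad 0\le\lambda<1,
\end{equation}
in which equality holds if and only if $\lambda=0$ or $A=B$. Each decision of an agent moves
two exponents linearly in opposite directions: up against down for the stock position, and
today against tomorrow for spending. We choose $\lambda$ so that the control cancels on the
right. The right-hand side is then the optimal value, and the linear equation $A=B$ identifies
the unique optimizer. This shortens the proof in three ways.
\begin{itemize}
\item Two applications of \eqref{amgm} give the value, optimality and uniqueness together,
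among all adapted strategies. They replace the first-order conditions and the substitutions.
\item Exponential utility needs no proof of its own. It is the case $\lambda=0$ of the
spending step.
\item The value recursion contains no control and is affine in two conditional certainty
equivalents. Boundedness is therefore immediate. It holds for all transition probabilities,
and is not checked again at the equilibrium.
\end{itemize}

The ingredients are classical. Choosing the weights so that the variables cancel is the basic
device of geometric programming (Duffin, Peterson \& Zener~\cite{DPZ}). A conditional
certainty equivalent followed by a risk-neutral average is the valuation rule of Musiela \&
Zariphopoulou~\cite{MZ} for exponential utility on a binomial tree; see also \cite{MSZ}.
Aggregation with risk-tolerance weights goes back to Wilson~\cite{Wilson}, and
Breugem~\cite{Breugem} discusses its log-odds form for a binary asset. From \cite{Fujii} we
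keep the model, the affine form of the value function, and the reduction of market clearing
to an equation linear in the log-odds. Our contribution is the proof. Beyond \eqref{amgm} and
basic properties of conditional expectation, it uses only the strong law of large numbers.

Section~\ref{sec-model} sets up one model containing the four versions, states the results and
matches them with those of \cite{Fujii}. Section~\ref{sec-conclude} comments on the scope of
the method. The proofs are in Appendix~\ref{sec-proofs}.

\section{Exponential and recursive utilities in one model}\label{sec-model}

\subsection{The setup and notation}

Time runs over $n=0,\dots,N$ with step $\Delta>0$. In each step the money market account grows
by the factor $\beta:=e^{r\Delta}$, and the stock price $S$ by $\wt u$ or $\wt d$, where
$0<\wt d<\beta<\wt u$. The excess return $R_n:=S_n/S_{n-1}-\beta$ thus equals
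$u:=\wt u-\beta>0$ or $d:=\wt d-\beta<0$. The risk-neutral probabilities are
\begin{equation}\label{rn}
\pQ:=\frac{-d}{u-d},\qquad \qQ:=\frac{u}{u-d},\qquad\text{so that}\qquad \pQ u+\qQ d=0.
\end{equation}
We write $\bS^n:=(S_0,\dots,S_n)$, and $\cS^n$ for the set of its $2^n$ possible values.

The public filtration is generated by $S$ and a common factor $Y$, with $S_0>0$ and $Y_0$
constant. There are $m$ populations, each with countably many agents. Every agent has a private
filtration. It carries an adapted Euclidean-valued process $Z$ and, at time zero, an initial
wealth $\xi$ and preference coefficients $\varrho=(\gamma,\zeta,\psi,\delta)$. We omit the
labels of agents and populations where possible.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[\rm(i)] $Y$ is a Markov chain with a given law. Each $Y_n$ ranges over a finite set
$\cY_n$, all of whose points have positive probability.
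\item[\rm(ii)] Given the public history at time $n$, the factor $Y$ moves by its own transition
law. Conditionally independently, the stock moves up with probability
$p_n(\bS^n,Y_n)\in(0,1)$ and down with probability $q_n:=1-p_n$.
\item[\rm(iii)] The private filtrations are independent of one another and of $(S,Y)$. The law
of $(\xi,\varrho,Z)$ is given and depends only on the population. The process $Z$ is Markov in
the private filtration, $\xi$ is bounded, and $\varrho$ lies in a compact set
$\Gamma\subset(0,\infty)^4$.
\item[\rm(iv)] Each population has a liability $F(\bS^N,Y_N,Z_N)$, endowments
$g_n(\bS^n,Y_n,Z_n)$ and belief biases $\varpi_n(\bS^n,Y_n,Z_n,\varrho)>0$. The functions $F$,
$g_n$ and $\log\varpi_n$ are bounded and measurable. The external supply per capita is a real
function $L_n(\bS^n,Y_n)$.
\end{enumerate}
\end{assumption}

The unknown is the family $p=(p_n)_{n=0}^{N-1}$ of functions $p_n:\cS^n\times\cY_n\to(0,1)$. We
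call the points $(\bs,y)\in\cS^n\times\cY_n$ \emph{nodes}. By (i) and (ii) there are finitely
many nodes, and each has positive probability whatever $p$ is.

\begin{remark}
These are the hypotheses used in \cite{Fujii}. The conditional independence in (ii) is
displayed there after Assumptions 2.1 and 3.1, and is used in the proofs. It does not follow
from the two marginal transition laws alone (let $Y_1$ record the first stock move), so we list
it as part of the model.
\end{remark}

\subsection{The individual optimization problem}

Fix $p$ and an agent, who takes $p$ as given. Let $(\cF_n)$ be generated by the public
filtration and the agent's private one. The agent's subjective measure $\cP$ is obtained by
replacing $(p_n,q_n)$ in each one-step law with $(\fp_n,\fq_n)$, where
\[
\fp_n/\fq_n=\varpi_n\,p_n/q_n,\qquad \fp_n+\fq_n=1,
\]
and changing nothing else. It is equivalent to the objective measure, and the two coincide when
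$\varpi\equiv1$.

A strategy consists of real adapted processes $\phi$, the amount held in the stock, and $c$, the
rate of spending. Wealth and utility are defined by
\begin{align}
X_n&=\beta(X_{n-1}-\ep c_{n-1})+\phi_{n-1}R_n+g_n, & X_0&=\xi,\label{wealth}\\
e^{-\zeta U_{n-1}}&=\ep e^{-\zeta c_{n-1}}
+\delta\,\bigl(\E_\cP[e^{-\gamma U_n}\mid\cF_{n-1}]\bigr)^{\psi/\gamma}, & U_N&=X_N-F.
\label{utility}
\end{align}
No integrability is imposed, so $U_n$ takes values in $[-\infty,\infty)$. The agent maximizes
$U_0$. Each population is of one of two kinds.
\begin{itemize}
\item[(R)] \emph{Recursive utility:} $\ep=\Delta$.
\item[(E)] \emph{Exponential utility:} $\ep=0$, $\zeta=\psi=\gamma$ and $\delta=1$. Then $c$ has
no effect and is not counted as part of the strategy. By the tower property,
$-e^{-\gamma U_0}=\E_\cP[-e^{-\gamma(X_N-F)}\mid\cF_0]$.
\end{itemize}

Starting from $\eta_N:=1$, define positive continuous functions of $\varrho$ by
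\[
a_n:=\psi\beta\eta_n,\qquad \eta_{n-1}:=\frac{a_n}{\zeta+\ep a_n},\qquad
\tau_n:=\frac{1}{\gamma\eta_n}.
\]
The effective liabilities $V_n(\bs,y,z,\varrho)$ are defined backward from $V_N:=F$. Given
$V_n$ and a state $(\bs,y,z,\varrho)$ at time $n-1$, let $\bs\wt u$ be the path $\bs$ followed
by an up move. With $\bs$ and $\varrho$ held fixed, put
\[
h^u:=\log\E\Bigl[e^{\gamma V_n(\bs\wt u,Y_n,Z_n,\varrho)-\gamma\eta_n g_n(\bs\wt u,Y_n,Z_n)}
\Bigm|Y_{n-1}=y,\ Z_{n-1}=z\Bigr].
\]
Define $h^d$ in the same way with a down move, and set $f_{n-1}:=e^{h^u-h^d}$ and
\begin{gather}
\log\wt V_{n-1}:=\pQ\Bigl(h^u+\log\frac{\fp_{n-1}}{\pQ}\Bigr)
+\qQ\Bigl(h^d+\log\frac{\fq_{n-1}}{\qQ}\Bigr),\label{Vtilde}\\
b_{n-1}:=\log\frac{\delta a_n}{\zeta}+\frac{\psi}{\gamma}\log\wt V_{n-1},\qquad
V_{n-1}:=\frac{b_{n-1}}{\zeta+\ep a_n}-\frac{\log\eta_{n-1}}{\zeta}.\label{V}
\end{gather}
When a function of the state is used as a random variable, it is evaluated at the agent's
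current state.

\begin{theorem}\label{th-agent}
Let Assumption~\ref{ass} hold, with any family $p$. The functions $V_n$, $\log f_n$ and
$\log\wt V_n$ are bounded and measurable. Every strategy satisfies $U_0\le\eta_0\xi-V_0$ a.s.
Up to null sets, exactly one strategy attains equality a.s. This strategy is bounded. Its stock
position is the bounded measurable function of the state
\begin{equation}\label{phi}
\phi^*_{n-1}=\frac{\tau_n}{u-d}\Bigl\{\log\Bigl(-\frac{p_{n-1}u}{q_{n-1}d}\Bigr)
+\log(\varpi_{n-1}f_{n-1})\Bigr\},
\end{equation}
and in case {\rm(R)} its spending is
\begin{equation}\label{c}
c^*_{n-1}=\frac{a_nX_{n-1}-b_{n-1}}{\zeta+\ep a_n}.
\end{equation}
Moreover,
\begin{equation}\label{match}
\wt V_{n-1}=\fp_{n-1}e^{h^u-\phi^*_{n-1}u/\tau_n}+\fq_{n-1}e^{h^d-\phi^*_{n-1}d/\tau_n}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof-agent}.
\end{proof}

\subsection{Mean-field equilibrium}

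Fix population shares $w_1,\dots,w_m>0$ with sum one. In a market of size $\cN$, the first
$w_k\cN$ agents of population $k$ take part; we consider only sizes for which these numbers are
integers. The demand per capita is
\[
D^{\cN}_{n-1}:=\frac1\cN\sum_{k=1}^m\sum_{i=1}^{w_k\cN}\phi^{i,k,*}_{n-1},
\]
where $\phi^{i,k,*}_{n-1}$ is the position \eqref{phi} of agent $i$ in population $k$.

\begin{definition}
The family $p$ is a mean-field equilibrium if, for every $1\le n\le N$,
$D^{\cN}_{n-1}\to L_{n-1}(\bS^{n-1},Y_{n-1})$ a.s.\ as $\cN\to\infty$.
\end{definition}

For functions $G=(G^k)_{k=1}^m$ of the state at time $n-1$, write
\[
\langle G\rangle(\bs,y):=\sum_{k=1}^m w_k\,\E^k\bigl[G^k(\bs,y,Z_{n-1},\varrho)\bigr],
\]
where $\E^k$ integrates over the law of $(Z_{n-1},\varrho)$ in population $k$. Put
\[
\cT_n:=\langle\tau_n\rangle>0,\qquad
\cV_{n-1}:=\bigl\langle\tau_n\log(\varpi_{n-1}f_{n-1})\bigr\rangle .
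\]

\begin{theorem}\label{th-main}
Under Assumption~\ref{ass} there is exactly one mean-field equilibrium. It is given at every
node, for $n=N,\dots,1$ in turn, by
\begin{equation}\label{p}
p_{n-1}=\frac{-d}{u\exp\bigl(\{\cV_{n-1}-(u-d)L_{n-1}\}/\cT_n\bigr)-d}\,,
\end{equation}
where $f_{n-1}$ is computed from the probabilities $p_n,\dots,p_{N-1}$ already found. The
equilibrium positions are
\begin{equation}\label{phi-eq}
\phi^*_{n-1}=\frac{\tau_n}{\cT_n}L_{n-1}
+\frac{1}{u-d}\Bigl\{\tau_n\log(\varpi_{n-1}f_{n-1})-\frac{\tau_n}{\cT_n}\cV_{n-1}\Bigr\},
\end{equation}
and there are constants $C_{n-1}$, independent of $\cN$, such that
\begin{equation}\label{rate}
\E\bigl|D^{\cN}_{n-1}-L_{n-1}(\bS^{n-1},Y_{n-1})\bigr|^2\le C_{n-1}/\cN .
\end{equation}
If $F$, $g$, $\varpi$ and $L$ depend on the price path only through its last value, then so do
$p$ and $\phi^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof-main}.
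\end{proof}

\subsection{Some implications}

In \cite{Fujii}, the function $\wt V_{n-1}$ is defined by the right-hand side of \eqref{match},
and $f$, $V$ and $\eta$ by the formulas above. Our recursion therefore produces the same
functions, and the seven theorems of that paper are special cases of Theorems~\ref{th-agent}
and~\ref{th-main}.
\begin{itemize}
\item Case (R) with $m=1$ and $\varpi\equiv1$ gives \cite[Theorems 3.1 and 3.2]{Fujii}.
\item Case (R) with any $m$ and $\varpi\equiv1$ gives \cite[Theorem 4.1]{Fujii}.
\item Case (R) with $m=1$ and any $\varpi$ gives \cite[Theorems 5.1 and 5.2]{Fujii}.
\item Case (E) with $m=1$, $g\equiv0$, $\varpi\equiv1$ and no path dependence gives
\cite[Theorems 2.1 and 2.2]{Fujii}. Here $\eta_n=\beta^{N-n}$, and \eqref{V} reduces to
$e^{\gamma V_{n-1}}=\wt V_{n-1}$. By \eqref{match}, the function called $V_n$ in those two
theorems is our $e^{\gamma V_n}$. The exponent in \eqref{p} becomes
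\[
\bigl\{\langle\gamma^{-1}\log f_{n-1}\rangle-(u-d)\beta^{N-n}L_{n-1}\bigr\}
\big/\langle\gamma^{-1}\rangle .
\]
\end{itemize}
Theorem~\ref{th-main} also covers markets that mix the two utilities or have several biased
populations. These extensions are indicated in \cite[Sections 4 and 5]{Fujii}.

\section{Concluding remarks}\label{sec-conclude}

The proof rests on two facts. First, each control can make the two exponents in \eqref{amgm}
equal, so the bound is attained and demand is affine in the current log-odds. Second, the
intercept of that demand involves only later transition probabilities, so the clearing
equations are triangular. Liabilities, endowments, shocks and biases enter only through the
intercept, and populations only through the average $\langle\cdot\rangle$. This is why none of
them needs an argument of its own.

The first fact also marks the limit of the method. With one stock and three or more branches, a
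single position cannot in general make all the exponents equal. The bound obtained from a fixed
martingale measure then need not be attained. Nor does the argument apply to utilities for
which the stock position depends on wealth.

\appendix
\section{Proofs of Main Results}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{th-agent}}\label{proof-agent}

\begin{proof}
The functions $\log\fp_n$ and $\log\fq_n$ are bounded, because $p_n$ takes finitely many values
in $(0,1)$ and $\log\varpi_n$ is bounded. If $V_n$ is bounded and measurable, so are $h^u$ and
$h^d$. The same then holds for $\log f_{n-1}$, $\log\wt V_{n-1}$, $b_{n-1}$, $V_{n-1}$ and
$\phi^*_{n-1}$: they are affine in $(h^u,h^d)$, with coefficients that are bounded since
$\Gamma$ is compact. Run forward from $\xi$, the rules \eqref{wealth}, \eqref{phi} and
\eqref{c} thus define exactly one strategy, and it is bounded.

Now fix any strategy and put $W_n:=\eta_nX_n-V_n$. We prove by backward induction:
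\begin{quote}
$U_n\le W_n$ a.s., and $U_n=W_n$ a.s.\ if and only if the strategy a.s.\ obeys \eqref{phi}, and
in case (R) also \eqref{c}, at the dates $n,\dots,N-1$.
\end{quote}
This holds at $N$, since $U_N=W_N$, and at $0$ it gives optimality and uniqueness. Assume it at
$n$, and write $x,\phi,c,\fp,\fq,b$ for
$X_{n-1},\phi_{n-1},c_{n-1},\fp_{n-1},\fq_{n-1},b_{n-1}$.

\medskip\noindent\emph{Investment.} By the induction hypothesis, \eqref{wealth} and the
conditional independence of the stock move and $(Y_n,Z_n)$,
\begin{equation}\label{step1}
\begin{split}
\E_\cP[e^{-\gamma U_n}\mid\cF_{n-1}]&\ge\E_\cP[e^{-\gamma W_n}\mid\cF_{n-1}]\\
&=e^{-\gamma\eta_n\beta(x-\ep c)}
\bigl(\fp\,e^{h^u-\phi u/\tau_n}+\fq\,e^{h^d-\phi d/\tau_n}\bigr)\\
&\ge e^{-\gamma\eta_n\beta(x-\ep c)}\,\wt V_{n-1}.
\end{split}
\end{equation}
The last step is \eqref{amgm} with
\[
\lambda=\pQ,\qquad A=h^u+\log(\fp/\pQ)-\phi u/\tau_n,\qquad
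B=h^d+\log(\fq/\qQ)-\phi d/\tau_n,
\]
where $\phi$ cancels by \eqref{rn}. It is an equality exactly when $A=B$, that is, when
$\phi=\phi^*_{n-1}$. This holds at every state, and so also proves \eqref{match}. Since the
middle line of \eqref{step1} is finite, the first step is an a.s.\ equality exactly when
$U_n=W_n$ a.s.

\medskip\noindent\emph{Spending.} Take $\lambda:=\ep\eta_{n-1}\in[0,1)$, so that
\[
1-\lambda=\frac{\zeta}{\zeta+\ep a_n}=\frac{\zeta\eta_{n-1}}{a_n},\qquad
\lambda\zeta=(1-\lambda)\ep a_n .
\]
Multiply \eqref{utility} by $\eta_{n-1}$, insert \eqref{step1} and apply \eqref{amgm}. This time
$c$ cancels, and \eqref{V} gives
\begin{equation}\label{step2}
\begin{split}
\eta_{n-1}e^{-\zeta U_{n-1}}&\ge\lambda e^{-\zeta c}+(1-\lambda)e^{b-a_n(x-\ep c)}\\
&\ge e^{(1-\lambda)(b-a_nx)}=\eta_{n-1}e^{-\zeta W_{n-1}}.
\end{split}
\end{equation}
Hence $U_{n-1}\le W_{n-1}$. The first step of \eqref{step2} is an a.s.\ equality exactly when
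$U_n=W_n$ and $\phi=\phi^*_{n-1}$ a.s. The second is always an equality in case (E), where
$\lambda=0$. In case (R) it is an equality exactly when $-\zeta c=b-a_n(x-\ep c)$, which is
\eqref{c}. This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}\label{proof-main}

\begin{proof}
Take any family $p$. Conditionally on the node at time $n-1$, the positions \eqref{phi} are
bounded, independent, and identically distributed within each population. By the strong law of
large numbers, $D^{\cN}_{n-1}\to\langle\phi^*_{n-1}\rangle$ a.s. Every node has positive
probability. Hence $p$ is an equilibrium if and only if, at every node and for every $n$,
\begin{equation}\label{clear}
\cT_n\log\Bigl(-\frac{p_{n-1}u}{(1-p_{n-1})d}\Bigr)+\cV_{n-1}=(u-d)L_{n-1}.
\end{equation}
Here $\cT_n>0$ does not depend on $p$. The term $\cV_{n-1}$ is finite by
Theorem~\ref{th-agent}, and by construction it depends on $p$ only through
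$p_n,\dots,p_{N-1}$. The logarithm, as a function of $p_{n-1}$, is a bijection from $(0,1)$ onto
$\mathbb{R}$. The equations \eqref{clear} for $n=N,\dots,1$ thus form a triangular system with
exactly one solution, namely \eqref{p}. Inserting \eqref{clear} into \eqref{phi} gives
\eqref{phi-eq}.

At the equilibrium, conditionally on the node, $D^{\cN}_{n-1}$ has mean $L_{n-1}$ and is an
average of $\cN$ independent variables. If $K$ bounds $|\phi^*_{n-1}|$ in all populations, its
conditional variance is at most $K^2/\cN$. This proves \eqref{rate}.

Finally, suppose that the data depend on the price path only through its last value. This
property passes from $V_n$ to $(h^u,h^d)$, then to $p_{n-1}$ by \eqref{p}, and then to
$\phi^*_{n-1}$ and $V_{n-1}$. It holds for $V_N=F$, and hence at all dates.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Breugem}
Breugem, M., 2026, \emph{On the possibility of informationally inefficient markets without
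noise}, arXiv:2605.09136.

\bibitem{CHKP}
Cheridito, P., Horst, U., Kupper, M. and Pirvu, T.A., 2016, \emph{Equilibrium pricing in
incomplete markets under translation invariant preferences}, Mathematics of Operations Research,
41(1), 174--195.

\bibitem{CRR}
Cox, J.C., Ross, S.A. and Rubinstein, M., 1979, \emph{Option pricing: a simplified approach},
Journal of Financial Economics, 7, 229--263.

\bibitem{DPZ}
Duffin, R.J., Peterson, E.L. and Zener, C., 1967, \emph{Geometric Programming: Theory and
Application}, Wiley, New York.

\bibitem{Fujii}
Fujii, M., 2025, \emph{Mean-field price formation on trees with multi-population and
non-rational agents}, arXiv:2510.11261 (version of July 15, 2026), forthcoming in Asia-Pacific
Financial Markets.

\bibitem{FT}
Fujii, M. and Takahashi, A., 2022, \emph{A mean field game approach to equilibrium pricing with
market clearing condition}, SIAM Journal on Control and Optimization, 60(1), 259--279.

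\bibitem{FSS}
Fukasawa, M., Sato, T. and Sekine, J., 2023, \emph{Backward stochastic difference equations on
lattices with application to market equilibrium analysis}, arXiv:2312.10883.

\bibitem{HMC}
Huang, M., Malham\'e, R.P. and Caines, P.E., 2006, \emph{Large population stochastic dynamic
games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle},
Communications in Information and Systems, 6(3), 221--252.

\bibitem{LL}
Lasry, J.-M. and Lions, P.-L., 2007, \emph{Mean field games}, Japanese Journal of Mathematics,
2, 229--260.

\bibitem{MSZ}
Musiela, M., Sokolova, E. and Zariphopoulou, T., 2010, \emph{Indifference valuation in
incomplete binomial models}, MathematicS In Action, 3(2), 1--36.

\bibitem{MZ}
Musiela, M. and Zariphopoulou, T., 2004, \emph{A valuation algorithm for indifference prices in
incomplete markets}, Finance and Stochastics, 8, 399--414.

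\bibitem{Sekine1}
Sekine, M., 2026, \emph{Mean field equilibrium asset pricing models with exponential utility},
arXiv:2603.22058.

\bibitem{Sekine2}
Sekine, M., 2026, \emph{Mean-field equilibrium price formation under single-default risk},
arXiv:2607.17502.

\bibitem{Wilson}
Wilson, R., 1968, \emph{The theory of syndicates}, Econometrica, 36(1), 119--132.

\end{thebibliography}

\end{document}
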